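\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\T}{^{\mathrm T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ms}{m_{\mathrm{samp}}}
\newcommand{\Rw}{R_{\mathrm w}}
\newcommand{\Rsm}{R_{\mathrm{sm}}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{A Square-Root Law for Margin-Based Losses\\ with Many Imbalanced Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Margin-based softmax losses are typically applied to data whose classes are unequal in size and whose class number $k$ far exceeds the feature dimension $d$. For $k\le d+1$, Zhou et al.\ proved that centering the prototypes removes the effect of imbalance: the optimum has the largest margins whatever the class sizes. We determine what replaces this theorem for $k\gg d$, with free unit features and a scale $1\le s\ll\sqrt d$. Every global minimizer splits the feature space into asymptotically orthogonal parts according to class size, and each class receives a share of the dimensions proportional to the \emph{square root} of its size. For the two standard types of imbalance we obtain sharp orders. Under step imbalance and a fixed scale, the minority classes collapse when the imbalance ratio reaches the order $d^2$, and not before. Under long-tailed imbalance with any fixed ratio, however close to one, the prototype matrix concentrates on a band of width $\Theta((sd)^{2/3})$. As a result, almost every class, frequent or rare, misses the largest margins. A scale of $\sqrt d\log k$ restores the optimal order of the average margin, and so does sample margin regularization at any scale. The results apply to NormFace, CosFace, ArcFace, normalized SphereFace and LM-Softmax.
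\end{abstract}

\section{Introduction}

Face verification and person re-identification rely on features that are compact within classes and well separated between them. The standard way to learn such features is to normalize them together with the classifier weights, called prototypes, and to minimize a softmax loss with a scale $s$ and a margin \citep{liu2017,wang2017,wang2018,deng2019}.

\citet{zhou2022} gave these losses a common objective, that of attaining the largest class and sample margins. They treated the features as free variables and assumed $k\le d+1$. On balanced data the common optimum is then the regular simplex of neural collapse \citep{papyan2020,mixon2022}. On imbalanced data the simplex remains optimal if the prototypes sum to zero, which led them to \emph{zero-centroid regularization}. They also proposed \emph{sample margin regularization}, although in their theory it has the same minimizers as the losses it is added to. Their face verification experiment, however, has about 85{,}000 classes of unequal size. What do these losses and regularizers learn when there are many imbalanced classes?

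Later work on softmax losses has mostly removed one restriction at a time. For many balanced classes, \citet{lu2022} proved that the minimizers become uniform on the sphere as $k\to\infty$. \citet{jiang2024} studied the limit $s\to\infty$, and \citet{alcala2026} solved that limit for $k\le 2d$. For imbalanced classes, \citet{fang2021} discovered minority collapse, and \citet{thrampoulidis2022}, \citet{hong2023} and \citet{dang2024} described the minimizers of unnormalized models. These descriptions need a dimension of about $k$ or more. We know of no description of the minimizers of a normalized softmax loss at a finite scale when $k\gg d$ and the sizes differ.

The closest ideas come from the study of superposition. \citet{scherlis2022} define the fraction of a dimension used by a vector, show that these fractions sum to at most $d$, and show that equality forces a structure of orthogonal blocks. They use this to solve a quadratic toy model. \citet{liu2025} argue, by a second-order expansion and by experiments, that overlaps between many vectors produce a loss of order $1/d$. The quadratic part of our argument is a form of the same inequality, which goes back to \citet{welch1974}. We prove that it governs the softmax risk, although single logits can be as large as $s$, and we analyze the higher-order terms, which constrain the margins. Our contributions are the following.

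\begin{itemize}
\item For arbitrary class sizes, we find the optimal risk under zero-centroid regularization to leading order. We prove that all minimizers allocate dimensions by a square-root law.
\item For step imbalance with ratio $\rho$, we prove that the mean squared cosine between minority prototypes has order $\min\{1,\sqrt\rho/d\}$. Without the regularizer it is of constant order for every fixed $\rho>1$.
\item For long-tailed imbalance, we prove that the prototype matrix has bandwidth $\Theta((sd)^{2/3})$, and we find the order of the second term of the risk. This bounds the margins of almost all classes.
\item We deduce that on long-tailed data the scale needed for the largest margins is $\sqrt d$, up to a factor $\log k$. Existing rules for the scale are of order $\log k$ \citep{wang2018,zhang2019}. We also separate sample margin regularization from the margin-based losses at the level of global minimizers.
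\end{itemize}

\section{Measures of Risk, Margin and Imbalance}

There are $k$ classes of sizes $n_1\ge\dots\ge n_k\ge1$, with $N=\sum_jn_j$ and $\pi_j=n_j/N$. As in \citet{zhou2022}, the prototypes $w_1,\dots,w_k$ and the features $z_1,\dots,z_N$ range freely over $\mathbb S^{d-1}$, and $y_i$ is the label of $z_i$. We assume $s\ge1$ throughout. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ denotes equality up to such constants. \textbf{Appendix~\ref{app:proofs} contains the proofs.}

\subsection{Margin-Based Losses}

We call a continuous loss $L$ \emph{margin-based} if, after a constant is added to it, there is $b\ge0$ with
\begin{equation}\label{eq:loss}
L(z,y)\ge\log\Big(b+e^{s(1-w_y\T z)/2}\sum_{j\ne y}e^{sw_j\T z}\Big),\qquad\text{with equality when }z=w_y .
\end{equation}
This includes NormFace, CosFace, ArcFace with margin at most $\pi/3$, and SphereFace with normalized features. It also includes two losses of \citet{zhou2022}: GM-Softmax with common hyper-parameters, and LM-Softmax multiplied by $s$. Appendix~\ref{app:more} verifies this and treats class-dependent margins. The objective is
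\begin{equation}\label{eq:obj}
\mathcal L=\frac1N\sum_{i=1}^NL(z_i,y_i)+\Rw,\qquad \Rw=\lambda\|\bar w\|^2,\qquad \bar w=\frac1k\sum_{j=1}^kw_j ,
\end{equation}
where $\lambda=\infty$ means the constraint $\bar w=0$. A \emph{minimizer} is a global minimizer of $\mathcal L$. We define the \emph{excess} $E^*$ by
\[
\min\mathcal L=\log\big(b+ke^{E^*}\big).
\]
Mutually orthogonal prototypes, if there were room for them, would give an excess of about zero.

\subsection{Class Margin and Sample Margin}

The class margin is $m_c=\min_{i\ne j}\angle(w_i,w_j)$. The sample margin is $\gamma(z,y)=w_y\T z-\max_{j\ne y}w_j\T z$, and sample margin regularization is $\Rsm=-\gamma$. We write $\bar\gamma_j$ for the mean of $\gamma$ over class $j$ and $\ms$ for its mean over the dataset. The next lemma, which uses classical tools, gives the benchmark for learned margins.

\begin{lemma}\label{lem:bench}
Let $k\ge d\ge6$ and $\mu_0=C_0\,d^{-1/2}\min\{\log k/\log d,\sqrt{\log k}\}$, where $C_0\ge1$ is a large enough absolute constant.
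\begin{enumerate}
\item[(a)] There are prototypes with $\bar w=0$ and $\cos m_c\le\mu_0$. With $z_i=w_{y_i}$, all their sample margins are at least $1-\mu_0$.
\item[(b)] If $n_1\le\rho n_k$ and $k\ge Cd^{3/2}$, every configuration has $1-\ms\ge cd^{-1/2}$ and $\cos m_c\ge cd^{-1/2}$, where $c,C$ depend only on $\rho$.
\end{enumerate}
\end{lemma}

Thus, when $k\ge Cd^{3/2}$ is polynomial in $d$, the largest sample margin is $1-\Theta(d^{-1/2})$. It tends to $1$ whenever $\log k=o(d)$.

\subsection{Imbalance}

Our results depend on the class sizes through
\[
q_j=\frac{\sqrt{n_j}}{\sum_i\sqrt{n_i}},\qquad Q_j=q_1+\dots+q_j,\qquad B=\sum_j\sqrt{\pi_j/k}\in(0,1].
\]
Here $B$ is the Hellinger affinity between the label distribution and the uniform one. We also put
\[
\beta=s/\sqrt d,\qquad \eps=\beta^{2/3}.
\]
The data are \emph{step-imbalanced with ratio $\rho$} \citep{buda2018} if half of the classes have size $\rho n$ and the other half have size $n$. They are \emph{long-tailed with ratio $\rho$} \citep{cui2019} if, for some $n$, every $n_j$ equals $n\rho^{-j/k}$ up to a factor in $[e^{-\eps},e^{\eps}]$. This factor leaves room for rounding.

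\section{Learning with Many Imbalanced Classes}

\subsection{General Case}

Suppose that the $d$ coordinates are handed out to the classes in order of size, with class $j$ receiving the fraction $q_j$. Classes of nearly equal size may pool their shares. For a tolerance $\tau$, the coordinates available to class $j$ are then
\[
I_j=\big\{l:\ Q_j^--\tau\le l/d\le Q_j^++\tau\big\},\qquad
Q_j^-=\sum_{i:\,n_i>(1+\tau)n_j}q_i,\qquad Q_j^+=\sum_{i:\,(1+\tau)n_i\ge n_j}q_i .
\]

\begin{theorem}[Square-root law]\label{thm:sqrt}
For every $\tau\in(0,1)$ there is $c>0$ such that the following holds for all margin-based losses and all class sizes. If $s^2\le cd$, $sd\le ck$ and $d\le c\lambda$, then
\[
\Big|E^*-\frac{B^2s^2}{2d}\Big|\le\tau\frac{s^2}{d},
\]
and every minimizer satisfies $\frac1N\sum_i\|z_i-w_{y_i}\|^2\le24s/d$. If also $B\ge\tau$, then for every minimizer there is an orthonormal basis $e_1,\dots,e_d$ with
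\[
\sum_{j=1}^kq_j\sum_{l\notin I_j}(w_j\T e_l)^2\le\tau .
\]
\end{theorem}

The affinity $B$ stays bounded below for every bounded imbalance ratio, and for power laws $n_j\propto j^{-\alpha}$ with a fixed $\alpha<1$. For $k\le d+1$, Theorem~3.5 of \citet{zhou2022} says that the centered minimizer does not depend on the class sizes. Theorem~\ref{thm:sqrt} shows that for large $k$ the sizes dictate its geometry. Any fixed relative difference in size sends two groups of classes to asymptotically orthogonal subspaces.

A formal expansion shows where the square root comes from. If $z_i=w_{y_i}$ and $\bar w=0$, the linear term of the exponential cancels, and the quadratic term is $s^2/(2k)$ times
\begin{equation}\label{eq:formal}
\sum_{i,j}\pi_i(w_i\T w_j)^2=\Big\|\sum_j\sqrt{\pi_j}\,w_jw_j\T\Big\|_F^2+\frac12\sum_{i,j}\big(\sqrt{\pi_i}-\sqrt{\pi_j}\big)^2(w_i\T w_j)^2 .
\end{equation}
The first term is at least $kB^2/d$, with equality when $\sum_jq_jw_jw_j\T=I/d$. The second vanishes when classes of different sizes are orthogonal. The same minimum follows from the capacity inequality of \citet{scherlis2022} and the Cauchy--Schwarz inequality. The expansion is not a proof, because a minimizer might use large negative logits, move features away from their prototypes, or sacrifice some classes. Proposition~\ref{prop:key} controls all three effects.

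\subsection{Step-Imbalanced Case}

For a fixed ratio $\rho>1$, Theorem~\ref{thm:sqrt} gives the minority half about $d/(1+\sqrt\rho)$ dimensions. The next theorem follows this subspace until its dimension is bounded.

\begin{theorem}[Minority collapse]\label{thm:step}
Let the data be step-imbalanced with any ratio $\rho\ge1$, and put $r=\max\{1,d/\sqrt\rho\}$. Suppose that $d\ge C$ and $k,\lambda\ge sd^2/r$. Then every minimizer satisfies
\[
\frac4{k^2}\sum_{i,j>k/2}(w_i\T w_j)^2\asymp\min\Big\{1,\frac{\sqrt\rho}{d}\Big\},
\]
and there is a subspace $V$ with $\dim V\le Cr$ and $\frac2k\sum_{j>k/2}\dist(w_j,V)^2\le Cr/d$. All constants depend only on $s$. In particular, if $s$ is fixed, $\rho\ge d^2$ and $d\to\infty$, then $\bar\gamma_j\le o(1)$ for all but $o(k)$ minority classes.
\end{theorem}

The minority prototypes are therefore nearly orthogonal on average if and only if $\rho\ll d^2$. Without the regularizer, they fail to be so at every fixed ratio above one.

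\begin{proposition}\label{prop:noreg}
Let $\lambda=0$, and let the data be step-imbalanced or long-tailed with ratio $\rho>1$. There is $c=c(\rho)>0$ such that, if $s^2\le cd$ and $k\ge sd$, every minimizer has $1-\ms\ge c/s$. In the step case it also has $\frac4{k^2}\sum_{i,j>k/2}w_i\T w_j\ge c/s$.
\end{proposition}

Such a common direction was observed for word embeddings by \citet{gao2019}, whose cosine regularizer also penalizes the centroid.

\subsection{Long-Tailed Case}

When the sizes vary gradually, \eqref{eq:formal} favors splitting the space into ever smaller blocks. The quartic term of the exponential opposes this, since inner products are large inside a small block. Blocks of dimension $\delta d$ have a relative cost of order $\delta^2$ from mixing different sizes, and of order $\beta^2/\delta$ from the quartic term. These costs balance at $\delta=\eps$. The next theorem shows that every minimizer has this resolution.

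\begin{theorem}[Bandwidth]\label{thm:band}
Let the data be long-tailed with ratio $\rho>1$, and let $s^2\le cd$ and $k,\lambda\ge Cd^{5/3}$. Then
\[
E^*-\frac{B^2s^2}{2d}\asymp\Big(\frac{s^2}d\Big)^{5/3},
\]
and every minimizer satisfies
\[
\min_{e_1,\dots,e_d}\Big(\frac1k\sum_{j=1}^k\sum_{l=1}^d(l-dQ_j)^2\,(w_j\T e_l)^2\Big)^{1/2}\asymp(sd)^{2/3},
\]
where the minimum is over orthonormal bases. All constants depend only on $\rho$.
\end{theorem}

Classes of similar size thus compete in about $(sd)^{2/3}$ dimensions instead of $d$, and this limits their margins.

\begin{theorem}[Learned margins]\label{thm:margin}
Assume the hypotheses of Theorem~\ref{thm:band}. For every $\delta\in(0,1)$ there is $c'=c'(\rho,\delta)>0$ such that every minimizer has the following properties.
\begin{enumerate}
\item[(a)] If $s^2\le c'd$, then $1-\ms\ge c'(sd)^{-1/3}$, and all but at most $\delta k$ classes $j$ satisfy
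\[
\max_{i\ne j}w_i\T w_j\ge c'(sd)^{-1/3},\qquad \bar\gamma_j\le1-c'(sd)^{-1/3}.
\]
\item[(b)] If $(sd)^{2/3}\le c'\log k$, then all but at most $\delta k$ classes $j$ satisfy $\min_{i\ne j}\|w_i-w_j\|\le\delta$ and $\bar\gamma_j\le\delta$.
\end{enumerate}
\end{theorem}

For polynomial $k$, part (a) and Lemma~\ref{lem:bench} show that the deficit $1-\ms$ exceeds the smallest possible one by a factor of at least $c(\sqrt d/s)^{1/3}$. For $(sd)^{2/3}\ll\log k\ll d$, the learned margins vanish although margins tending to $1$ are available. Both statements concern head and tail classes alike, and both hold for $\rho=1.01$.

\textbf{Sample Margin Regularization and Large Scales.} Either of two changes to the objective removes this gap.

\begin{proposition}\label{prop:fix}
Let $k\ge d\ge6$ and $\lambda\ge sd$, with arbitrary class sizes. Then $1-\ms\le7\mu_0$ holds
\begin{enumerate}
\item[(a)] at every global minimizer of $\mathcal L+\frac\nu N\sum_i\Rsm(z_i,y_i)$, if $\nu\ge s^2\mu_0$;
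\item[(b)] at every minimizer of $\mathcal L$, if $s\ge\sqrt d\log k$.
\end{enumerate}
\end{proposition}

Table~\ref{tab} collects the consequences for long-tailed data.

\begin{table}[ht]
\centering
\caption{Deficit of the average sample margin at global minimizers, for long-tailed data with a fixed ratio and $Cd^{5/3}\le k\le d^{O(1)}$. The smallest possible deficit has order $d^{-1/2}$.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Objective & Scale & $1-\ms$\\
\midrule
Margin-based loss alone & $s\le c\sqrt d$ & $\ge c\,s^{-1}$\\
With zero centroid & $s\le c\sqrt d$ & $\ge c\,(sd)^{-1/3}$\\
With zero centroid & $s\ge\sqrt d\log k$ & $\asymp d^{-1/2}$\\
With zero centroid and $\nu\Rsm$, $\nu\ge s^2\mu_0$ & any $s\ge1$ & $\asymp d^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

With many classes and a moderate scale, centering the prototypes turns class imbalance into an allocation of dimensions by the square roots of the class sizes. This postpones minority collapse to ratios of order $d^2$. It also confines long-tailed classes to bands of width $(sd)^{2/3}$, at a cost in margin that a larger scale or sample margin regularization recovers.

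The results concern global minimizers with free features. We have not optimized the constants or tested the laws on trained networks. The bandwidth, the second term of the risk and the collapse threshold are determined up to constants, whereas the margin bound in Theorem~\ref{thm:margin}(a) is one-sided. Its sharpness and the scales between $\sqrt d$ and $\sqrt d\log k$ remain open.

\begin{thebibliography}{99}\small
\bibitem[Alcala et~al.(2026)]{alcala2026} J.~Alcala, R.~Andreeva, V.~A. Kobzar, D.~G. Mixon, S.~Na, S.~Sule, and Y.~Xie. Neural collapse in the orthoplex regime. arXiv:2603.20587, 2026.
\bibitem[Buda et~al.(2018)]{buda2018} M.~Buda, A.~Maki, and M.~A. Mazurowski. A systematic study of the class imbalance problem in convolutional neural networks. \emph{Neural Networks}, 106, 2018.
\bibitem[Cao et~al.(2019)]{cao2019} K.~Cao, C.~Wei, A.~Gaidon, N.~Arechiga, and T.~Ma. Learning imbalanced datasets with label-distribution-aware margin loss. In \emph{NeurIPS}, 2019.
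\bibitem[Cui et~al.(2019)]{cui2019} Y.~Cui, M.~Jia, T.-Y. Lin, Y.~Song, and S.~Belongie. Class-balanced loss based on effective number of samples. In \emph{CVPR}, 2019.
\bibitem[Dang et~al.(2024)]{dang2024} H.~Dang, T.~Tran, T.~Nguyen, and N.~Ho. Neural collapse for cross-entropy class-imbalanced learning with unconstrained ReLU feature model. arXiv:2401.02058, 2024.
\bibitem[Delsarte et~al.(1977)]{dgs1977} P.~Delsarte, J.-M. Goethals, and J.~J. Seidel. Spherical codes and designs. \emph{Geometriae Dedicata}, 6, 1977.
\bibitem[Deng et~al.(2019)]{deng2019} J.~Deng, J.~Guo, N.~Xue, and S.~Zafeiriou. ArcFace: Additive angular margin loss for deep face recognition. In \emph{CVPR}, 2019.
\bibitem[DeVore(2007)]{devore2007} R.~A. DeVore. Deterministic constructions of compressed sensing matrices. \emph{Journal of Complexity}, 23, 2007.
\bibitem[Fang et~al.(2021)]{fang2021} C.~Fang, H.~He, Q.~Long, and W.~J. Su. Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. \emph{PNAS}, 118, 2021.
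\bibitem[Gao et~al.(2019)]{gao2019} J.~Gao, D.~He, X.~Tan, T.~Qin, L.~Wang, and T.-Y. Liu. Representation degeneration problem in training natural language generation models. In \emph{ICLR}, 2019.
\bibitem[Hong and Ling(2023)]{hong2023} W.~Hong and S.~Ling. Neural collapse for unconstrained feature model under cross-entropy loss with imbalanced data. arXiv:2309.09725, 2023.
\bibitem[Jiang et~al.(2024)]{jiang2024} J.~Jiang, J.~Zhou, P.~Wang, Q.~Qu, D.~Mixon, C.~You, and Z.~Zhu. Generalized neural collapse for a large number of classes. In \emph{ICML}, 2024.
\bibitem[Liu et~al.(2017)]{liu2017} W.~Liu, Y.~Wen, Z.~Yu, M.~Li, B.~Raj, and L.~Song. SphereFace: Deep hypersphere embedding for face recognition. In \emph{CVPR}, 2017.
\bibitem[Liu et~al.(2025)]{liu2025} Y.~Liu, Z.~Liu, and J.~Gore. Superposition yields robust neural scaling. In \emph{NeurIPS}, 2025.
\bibitem[Lu and Steinerberger(2022)]{lu2022} J.~Lu and S.~Steinerberger. Neural collapse under cross-entropy loss. \emph{Applied and Computational Harmonic Analysis}, 59, 2022.
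\bibitem[Mixon et~al.(2022)]{mixon2022} D.~G. Mixon, H.~Parshall, and J.~Pi. Neural collapse with unconstrained features. \emph{Sampling Theory, Signal Processing, and Data Analysis}, 20, 2022.
\bibitem[Papyan et~al.(2020)]{papyan2020} V.~Papyan, X.~Y. Han, and D.~L. Donoho. Prevalence of neural collapse during the terminal phase of deep learning training. \emph{PNAS}, 117, 2020.
\bibitem[Scherlis et~al.(2022)]{scherlis2022} A.~Scherlis, K.~Sachan, A.~S. Jermyn, J.~Benton, and B.~Shlegeris. Polysemanticity and capacity in neural networks. arXiv:2210.01892, 2022.
\bibitem[Thrampoulidis et~al.(2022)]{thrampoulidis2022} C.~Thrampoulidis, G.~R. Kini, V.~Vakilian, and T.~Behnia. Imbalance trouble: Revisiting neural-collapse geometry. In \emph{NeurIPS}, 2022.
\bibitem[Wang et~al.(2017)]{wang2017} F.~Wang, X.~Xiang, J.~Cheng, and A.~L. Yuille. NormFace: $L_2$ hypersphere embedding for face verification. In \emph{ACM Multimedia}, 2017.
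\bibitem[Wang et~al.(2018)]{wang2018} H.~Wang, Y.~Wang, Z.~Zhou, X.~Ji, D.~Gong, J.~Zhou, Z.~Li, and W.~Liu. CosFace: Large margin cosine loss for deep face recognition. In \emph{CVPR}, 2018.
\bibitem[Welch(1974)]{welch1974} L.~R. Welch. Lower bounds on the maximum cross correlation of signals. \emph{IEEE Transactions on Information Theory}, 20, 1974.
\bibitem[Zhang et~al.(2019)]{zhang2019} X.~Zhang, R.~Zhao, Y.~Qiao, X.~Wang, and H.~Li. AdaCos: Adaptively scaling cosine logits for effectively learning deep face representations. In \emph{CVPR}, 2019.
\bibitem[Zhou et~al.(2022)]{zhou2022} X.~Zhou, X.~Liu, D.~Zhai, J.~Jiang, X.~Gao, and X.~Ji. Learning towards the largest margins. In \emph{ICLR}, 2022. arXiv:2206.11589.
\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\bf Appendix\end{center}

\section{Proofs}\label{app:proofs}

From now on $i$ and $j$ index classes. Let $h_i$ be the mean feature of class $i$, so that $\|h_i\|\le1$ and
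\begin{equation}\label{eq:meanmargin}
\bar\gamma_i\le(w_i-w_j)\T h_i\qquad(j\ne i).
\end{equation}
For unit vectors $u_i\in\mathbb R^d$ and weights $p_i\ge0$ we use
\begin{equation}\label{eq:pd}
\sum_{i,j}p_ip_j(u_i\T u_j)^2=\Big\|\sum_ip_iu_iu_i\T\Big\|_F^2\ge\frac{(\sum_ip_i)^2}d,\qquad
\sum_{i,j}p_ip_j(u_i\T u_j)^3=\Big\|\sum_ip_iu_i^{\otimes3}\Big\|^2\ge0 .
\end{equation}

\subsection{The Largest Margins}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:bench}}]
(a) There are $k$ unit vectors in $\mathbb R^{d-2}$ whose pairwise inner products are at most $\mu_0$ in absolute value. Indeed, independent uniform vectors give $C\sqrt{\log k/d}$ by a union bound. For the other bound we follow \citet{devore2007}. Take a prime $p\in[\frac12\sqrt{d-2},\sqrt{d-2}]$ and let $r=\lfloor\log k/\log p\rfloor$. There are $p^{r+1}\ge k$ polynomials of degree at most $r$ over $\mathbb F_p$, and the normalized indicator vectors of their graphs have inner products in $[0,r/p]$.

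Use $\lfloor k/2\rfloor$ of the vectors together with their negatives. If $k$ is odd, replace one pair by an equilateral triangle in the two unused dimensions. This proves (a). We note for later that these prototypes satisfy
\begin{equation}\label{eq:cosh}
\frac1k\sum_{j\ne i}e^{sw_j\T w_i}\le\cosh(s\mu_0)\qquad\text{for all }i.
\end{equation}

(b) For a probability vector $p$ put $w(p)=\sum_ip_iw_i$. By \eqref{eq:meanmargin} and Cauchy--Schwarz, as in the proof of Theorem~3.4 of \citet{zhou2022},
\begin{equation}\label{eq:centroid}
\sum_ip_i(1-p_i)\bar\gamma_i\le\sum_ip_i(w_i-w(p))\T h_i\le\sqrt{1-\|w(p)\|^2}.
\end{equation}
Suppose that exactly $n$ classes have $\bar\gamma_i>1$. If $n\ge2$, the uniform $p$ on them shows that their margins sum to at most $n^2/(n-1)\le n+2$. Since $|\bar\gamma_i|\le2$, for every $n$ we get
\begin{equation}\label{eq:above}
\sum_i(\bar\gamma_i-1)_+\le2 .
\end{equation}
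Now let $\mu=1/(2\sqrt{d+1})$ and $H=\{i:\bar\gamma_i\ge1-\mu\}$. For distinct $i,j\in H$ the midpoints $u_i=(w_i+h_i)/2$ satisfy
\[
\|u_i-u_j\|^2\ge(w_i-w_j)\T(h_i-h_j)\ge2-2\mu .
\]
Appending the coordinate $\sqrt{1-\|u_i\|^2}$ gives unit vectors in $\mathbb R^{d+1}$ with inner products at most $\mu$. As in \citet{dgs1977}, sum the polynomial $(t-\mu)(t+2\mu)^2=t^3+3\mu t^2-4\mu^3$ over all their inner products $t$. By \eqref{eq:pd}, $8\mu^3|H|^2\le(1+3\mu)|H|$, so $|H|\le Cd^{3/2}\le k/2$. With \eqref{eq:above} this gives $1-\ms\ge\mu/(2\rho)-2\rho/k\ge cd^{-1/2}$. When the features equal their prototypes, $1-\ms\le\cos m_c$, which gives the bound on $\cos m_c$.
\end{proof}

\subsection{Upper and Lower Bounds on the Risk}

Put $F(u)=\log(b+ke^u)$ and
\[
x_{ij}=sw_j\T h_i,\quad \eta_i=\frac s2(1-w_i\T h_i),\quad S_i=\frac1k\sum_{j\ne i}e^{x_{ij}},\quad
E=\sum_i\pi_i(\eta_i+\log S_i)+\lambda\|\bar w\|^2 .
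\]
The number $4\eta_i/s$ is the mean of $\|z-w_i\|^2$ over class $i$. Hence $v_i=h_i-w_i$ satisfies $s\|v_i\|^2\le4\eta_i$.

By \eqref{eq:loss}, $L(z,y)\ge F(U(z,y))$, where
\[
U(z,y)=\frac s2(1-w_y\T z)+\log\Big(\frac1k\sum_{j\ne y}e^{sw_j\T z}\Big)
\]
is convex in $z$. The function $F$ is convex, increasing and $1$-Lipschitz. If $\bar U$ is the mean of $U$ over the dataset, Jensen's inequality gives
\begin{equation}\label{eq:reduce}
\mathcal L\ge F(\bar U+\lambda\|\bar w\|^2)\ge F(E).
\end{equation}
In particular $E\le E^*$ at every minimizer. Conversely, take any configuration whose features equal their prototypes and for which $\Rw=0$. It has $\mathcal L=\sum_i\pi_i\log(b+kS_i)$, so concavity gives
\begin{equation}\label{eq:compare}
\mathcal L\le F\Big(\log\sum_i\pi_iS_i\Big),\qquad\text{and hence}\qquad E^*\le\sum_i\pi_iS_i-1 .
\end{equation}
Finally, for every configuration Jensen's inequality gives
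\begin{equation}\label{eq:jensen}
\log S_i\ge\log\Big(1-\frac1k\Big)+s\,\frac{k\bar w\T h_i-w_i\T h_i}{k-1}\ge\frac{k}{k-1}\,s\bar w\T h_i-\frac{4s}k\ge-2s\|\bar w\|-\frac{4s}k .
\end{equation}

\begin{lemma}[Orthogonal blocks]\label{lem:blocks}
Partition the $k\ge3$ classes into $p$ nonempty groups. Let group $g$ contain $k_g$ classes and a fraction $P_g$ of the samples. Put $\tilde B=\sum_g\sqrt{P_gk_g/k}$ and $D=d-(p+1)(s^2+2)$. If $D>0$, then $E^*\le s^2\tilde B^2/(2D)$.
\end{lemma}

\begin{proof}
Set aside one class from each group of odd size, and pair up the remaining classes within their groups. If exactly one class was set aside, set aside one pair as well. The classes set aside, if any, form a centered regular simplex in a subspace of dimension at most $p+1$. Give group $g$ a subspace of dimension
\[
d_g=\Big\lceil D\sqrt{P_gk_g/k}\,/\tilde B+s^2\Big\rceil .
\]
These dimensions sum to at most $d-p-1$, so all the subspaces can be chosen mutually orthogonal. Give each pair the prototypes $\pm u$, with $u$ uniform on the unit sphere of its group's subspace and independent of the other pairs. Let the features equal their prototypes. Then $\bar w=0$.

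If $i$ and $j$ lie in different pairs of group $g$, then $\mathbb Ee^{sw_i\T w_j}\le e^{s^2/(2d_g)}$, because the moments of a coordinate of $u$ are bounded by those of $N(0,1/d_g)$. All other $i\ne j$ have $w_i\T w_j\le0$. Since $e^t-1\le t/(1-t)$ for $0\le t<1$,
\[
\mathbb E\sum_i\pi_iS_i-1\le\sum_g\frac{P_gk_g}k\cdot\frac{s^2}{2d_g-s^2}\le\frac{s^2\tilde B^2}{2D}.
\]
Apply \eqref{eq:compare} to an outcome that is no worse than the mean.
\end{proof}

For the rest of this subsection assume
\begin{equation}\label{eq:standing}
\beta^2\le1/12,\qquad k\ge sd,\qquad\lambda\ge d,
\end{equation}
and fix a minimizer. Lemma~\ref{lem:blocks} with one group gives $E\le\beta^2$. Define
\[
\phi(t)=e^t-1-t,\qquad\omega(t)=\min\{t^4,|t|^3\},\qquad\psi(t)=\Big(\frac{t^2}2+\frac{t^3}6+\frac{\omega(t)}{200}\Big)_+ .
\]
Taylor's formula gives $\phi(t)-t^2/2-t^3/6=\frac{t^4}6\int_0^1(1-u)^3e^{ut}\,du$. The part of the integral with $u\le\frac12\min\{1,1/|t|\}$ already contributes at least $\omega(t)/200$. Together with $\phi\ge0$, this gives the first of the following inequalities. The other two follow by treating $|t|\le1$ and $|t|\ge1$ separately:
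\begin{equation}\label{eq:psi}
0\le\psi\le\phi,\qquad t^2\le3\psi(t)+\omega(t),\qquad|\psi'(t)|\le|t|+t^2\ \text{ a.e.}
\end{equation}

Let $a_j=\sqrt{k\pi_j}$, and write $B_I=\frac1k\sum_{j\in I}a_j$ for a set $I$ of classes. Note that $q_j=a_j/(kB)$. Put
\[
\Delta_i=\frac1k\sum_{j\ne i}\phi(x_{ij}),\qquad\ell_i=\eta_i+\log(1+\Delta_i)\ge0 .
\]
Fix $K\ge2$ and a set $J$ of classes on which $1/K\le a_j\le K$. The \emph{good} classes are
\[
G=\{i\in J:a_i\ell_i\le2\beta^2\}.
\]
For an array $Y$ write $\av Y=k^{-2}\sum_{i,j\in G}Y_{ij}$, diagonal included, and $\|Y\|_r=\av{|Y|^r}^{1/r}$. Let $X_{ij}=sw_i\T w_j$ and $\Sigma=\frac1k\sum_{j\in G}a_jw_jw_j\T$. We track the nonnegative quantities
\begin{gather*}
\eta=\sum_{i\in G}\pi_i\eta_i,\qquad
\zeta=s^2\Big\|\Sigma-\frac{B_G}dI\Big\|_F^2=\av{a_ia_jX^2}-\beta^2B_G^2,\qquad
\xi=\av{a_ia_j\,\omega(X)},\\
\sigma=\av{(a_i-a_j)^2\psi(X)},\qquad
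\chi=\frac1k\sum_{i\in G}\sum_{j\notin J}\pi_i\,\phi(x_{ij}),\\
\Theta=\eta+\zeta+\xi+\sigma+\chi+\beta^2(B_J-B_G)+\sum_{j\notin J}\pi_j\ell_j .
\end{gather*}

\begin{proposition}[Stable lower bound]\label{prop:key}
Under \eqref{eq:standing}, with $C$ depending only on $K$,
\[
E^*\ge\frac{\beta^2B_J^2}2+\frac\Theta{400}-C\Big(\beta^4+\frac{s^3}k+\frac{s^2}\lambda\Big).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the linear term.} By \eqref{eq:jensen} and $E\le\beta^2$, we have $d\|\bar w\|^2-2s\|\bar w\|\le5\beta^2$. Hence $s\|\bar w\|\le4\beta^2$, and $t=s\|\bar w\|+2s/k$ is at most $6\beta^2\le\frac12$. Moreover,
\[
S_i=1+\Delta_i+s\bar w\T h_i-\frac{1+x_{ii}}k\ge(1+\Delta_i)(1-t).
\]
Using $\log(1-t)\ge-2t$ and $\lambda\|\bar w\|^2-2s\|\bar w\|\ge-s^2/\lambda$, we obtain
\begin{equation}\label{eq:step1}
E\ge\sum_i\pi_i\ell_i-\frac{4s}k-\frac{s^2}\lambda .
\end{equation}

\emph{Step 2: reduction to the good classes.} By the definition of $G$,
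\begin{equation}\label{eq:bad}
\sum_{i\in J\setminus G}\pi_i\ell_i\ge2\beta^2(B_J-B_G).
\end{equation}
For $i\in G$ we have $\eta_i,\Delta_i\le C\beta^2$, so $\log(1+\Delta_i)\ge\Delta_i-C\beta^4$. Also $\psi(x_{ii})\le s^3$ and $s^3/k\le\beta^2$. Therefore $\av{\psi(x)}\le C\beta^2$ and
\begin{equation}\label{eq:good}
\sum_{i\in G}\pi_i\ell_i\ge\eta+\chi+\av{a_i^2\psi(x)}-C\beta^4-\frac{s^3}k .
\end{equation}

\emph{Step 3: first moment bounds.} Let $y_{ij}=x_{ij}-X_{ij}=sw_j\T v_i$ and $r\in\{2,3\}$. For a unit vector $e$ put $\Lambda=\frac1k\sum_{j\in G}|w_j\T e|^r$ and $g_j=\operatorname{sign}(w_j\T e)|w_j\T e|^{r-1}$. By H\"older's inequality,
\[
\Lambda^2\le\Big\|\frac1k\sum_{j\in G}g_jw_j\Big\|^2=\frac{\av{g_ig_jX}}s\le\Lambda^{2-2/r}\,\frac{\|X\|_r}s .
\]
Thus $\Lambda\le(\|X\|_r/s)^{r/2}$. Applying this in the direction of each $v_i$ gives
\begin{equation}\label{eq:dual}
\|y\|_r^r\le\|X\|_r^{r/2}\cdot\frac1k\sum_{i\in G}(4\eta_i)^{r/2},\qquad\text{and so}\qquad\|y\|_r\le C\beta\|X\|_r^{1/2}.
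\end{equation}
By \eqref{eq:pd}, $\av{X^3}\ge0$, so $\|X\|_3^3\le2\|X_+\|_3^3$. Since $\|x_+\|_3^3\le6\av{\psi(x)}\le C\beta^2$, we get $\|X\|_3\le C\beta^{2/3}+C\beta\|X\|_3^{1/2}$. Hence $\|X\|_3$ and $\|x\|_3$ are at most $C\beta^{2/3}$. By \eqref{eq:psi}, $\|x\|_2^2\le3\av{\psi(x)}+\|x\|_3^3\le C\beta^2$. Then $\|X\|_2\le C\beta+C\beta\|X\|_2^{1/2}$ by \eqref{eq:dual}. Altogether,
\begin{equation}\label{eq:apriori}
\|X\|_2^2+\|x\|_2^2+\|X\|_3^3\le C\beta^2 .
\end{equation}

\emph{Step 4: replacing features by prototypes.} Let $T=\beta^4+\eta+\zeta+\xi$. By \eqref{eq:apriori} and Step 2, $T\le C\beta^2$. Since $s\|\Sigma\|_{\mathrm{op}}\le s/d+\sqrt\zeta\le2T^{1/2}$,
\[
\|y\|_2^2\le Cs\|\Sigma\|_{\mathrm{op}}\,\eta\le CT^{3/2}.
\]
From $|t|^3\le|t|\,\omega(t)^{1/2}+\omega(t)$ we get $\|X\|_3^3\le C\beta T^{1/2}$. The first inequality in \eqref{eq:dual} then yields
\begin{equation}\label{eq:y3}
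\|y\|_3^3\le C(\beta T^{1/2})^{1/2}\,\beta\eta\le C\beta^{3/2}T^{5/4}.
\end{equation}
The bound on $\psi'$, H\"older's inequality and Young's inequality now give
\begin{align*}
\av{a_i^2|\psi(x)-\psi(X)|}&\le C\big(\|X\|_2\|y\|_2+\|y\|_2^2+\|X\|_3^2\|y\|_3+\|y\|_3^3\big)\\
&\le C\big(\beta T^{3/4}+T^{3/2}+\beta^{7/6}T^{3/4}+\beta^{3/2}T^{5/4}\big)\le C\beta T^{3/4}\le\frac T{400}+C\beta^4 .
\end{align*}

\emph{Step 5: symmetrization.} The array $X$ is symmetric, and $\av{a_ia_jX^3}\ge0$ by \eqref{eq:pd}. Hence
\[
\av{a_i^2\psi(X)}=\av{a_ia_j\psi(X)}+\frac\sigma2\ge\frac{\beta^2B_G^2+\zeta}2+\frac\xi{200}+\frac\sigma2 .
\]
Since $B_J\le1$, we also have $B_G^2/2\ge B_J^2/2-(B_J-B_G)$. Insert these bounds and Step 4 into \eqref{eq:good}, add \eqref{eq:bad} and the classes outside $J$, and use \eqref{eq:step1} with $E\le E^*$.
\end{proof}

The next lemma converts small values of $\zeta$ and $\sigma$ into a basis. Given an orthonormal basis, let $(\mathbf j,\mathbf l)$ be the random pair that equals $(j,l)$ with probability $q_j(w_j\T e_l)^2$.

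\begin{lemma}\label{lem:basis}
Let $f_1,\dots,f_k\in[0,1]$ and $\kappa=\zeta/(\beta B)^2+2(B-B_G)/B$. There are an orthonormal basis and numbers $\theta_1\le\dots\le\theta_d$ such that
\[
\mathbb E(\theta_{\mathbf l}-f_{\mathbf j})^2\le\frac{2\av{a_ia_j(f_i-f_j)^2X^2}}{\beta^2B^2}+2\kappa,\qquad
\max_l\Big|\Pr(\mathbf l\le l)-\frac ld\Big|\le\sqrt\kappa+\kappa .
\]
\end{lemma}

\begin{proof}
Let $M=d\sum_{j\in G}q_jw_jw_j\T=d\Sigma/B$. The classes outside $G$ have $q$-mass $q_0=1-B_G/B$, and
\[
\frac1d\|M-I\|_F^2+q_0=\frac\zeta{\beta^2B^2}+q_0^2+q_0\le\kappa .
\]
The good classes contribute $e_l\T Me_l/d$ to $\Pr(\mathbf l=l)$. By Cauchy--Schwarz, the second claim therefore holds in every basis.

Let $M_f=d\sum_{j\in G}q_jf_jw_jw_j\T$. Since $0\preceq M_f\preceq M$, we can write $M_f=M^{1/2}AM^{1/2}$ with $0\preceq A\preceq I$ and $A=0$ on $\ker M$. Take an eigenbasis of $A$, with eigenvalues $\theta_l$ in increasing order. Then $\mathbb E(\theta_{\mathbf l}-f_{\mathbf j})^2=\sum_jq_j\|(A-f_j)w_j\|^2$.

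Put $u_j=M^{1/2}w_j$. If $\|M^{1/2}v\|=1$, Cauchy--Schwarz gives
\[
(M^{1/2}v)\T(A-f_j)u_j=d\sum_{i\in G}q_i(f_i-f_j)(w_i\T w_j)(w_i\T v)\le\Big(d\sum_{i\in G}q_i(f_i-f_j)^2(w_i\T w_j)^2\Big)^{1/2}.
\]
The vector $(A-f_j)u_j$ lies in the range of $M$, so the right side bounds its norm. Hence
\[
\sum_{j\in G}q_j\|(A-f_j)u_j\|^2\le\frac{\av{a_ia_j(f_i-f_j)^2X^2}}{\beta^2B^2}.
\]
Also $\sum_{j\in G}q_j\|u_j-w_j\|^2=\frac1d\tr[(M^{1/2}-I)^2M]\le\frac1d\|M-I\|_F^2$. Since $\|A-f_j\|_{\mathrm{op}}\le1$, the first claim follows.
\end{proof}

\subsection{General Case}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sqrt}}]
For small $c$, \eqref{eq:standing} holds. Then \eqref{eq:step1} gives $\sum_i\pi_i\eta_i\le6\beta^2$, which is the claim on the features.

Let $J=\{j:1/K\le a_j\le K\}$. Since $\frac1k\sum_ja_j^2=1$, we have $B-B_J\le2/K$. Divide $J$ into at most $C_K/\eps$ groups, on each of which $a_j$ varies by a factor of at most $1+\eps$. On such a group the root mean square of $a_j$ is at most $1+\eps^2$ times its mean. Let $\{a_j<1/K\}$ and $\{a_j>K\}$ be two further groups, if they are nonempty. Each of these two has $\sqrt{P_gk_g/k}\le1/K$. In Lemma~\ref{lem:blocks} we thus have $\tilde B\le(1+\eps^2)B_J+2/K$, and $D\ge(1-C_K\eps^2)d$ because $s^2=\eps^3d$. Therefore, once $\eps$ is small in terms of $K$,
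\begin{equation}\label{eq:upper}
E^*\le\frac{\beta^2B_J^2}2+\beta^2\Big(\frac3K+C_K\eps^2\Big),
\end{equation}
and the term $3/K$ can be omitted if $J$ contains all classes. Together with Proposition~\ref{prop:key}, this shows that
\begin{equation}\label{eq:small}
\Big|\frac{E^*}{\beta^2}-\frac{B^2}2\Big|,\qquad\frac\Theta{\beta^2},\qquad B-B_G
\end{equation}
can be made as small as we wish, by choosing first $K$ large and then $c$ small. This proves the claim on $E^*$.

Now let $B\ge\tau$, and apply Lemma~\ref{lem:basis} with $f_j=1/(1+a_j)$. We have $a_ia_j(f_i-f_j)^2\le\min\{(a_i-a_j)^2,a_ia_j\}$. Hence, by \eqref{eq:psi},
\[
\av{a_ia_j(f_i-f_j)^2X^2}\le3\sigma+\xi\le3\Theta .
\]
Call $j$ \emph{typical} if $\tau^2/4\le a_j\le4/\tau^2$. The other classes have $q$-mass at most $\tau^2/(2B)\le\tau/2$. Choose $\delta\le\tau/2$, depending only on $\tau$, such that for typical $j$ the inequality $|f_i-f_j|\le2\delta$ implies $(1+\tau)^{-1}\le n_i/n_j\le1+\tau$. By \eqref{eq:small} we may assume that $\mathbb E(\theta_{\mathbf l}-f_{\mathbf j})^2\le\delta^3$ and $\sqrt\kappa+\kappa\le\delta$. Then $\Pr(|\theta_{\mathbf l}-f_{\mathbf j}|>\delta)\le\delta$. If $j$ is typical and $|\theta_l-f_j|\le\delta$, then
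\begin{align*}
l/d-\delta&\le\Pr(\mathbf l\le l)\le\Pr(\theta_{\mathbf l}\le f_j+\delta)\le\Pr(f_{\mathbf j}\le f_j+2\delta)+\delta\le Q_j^++\delta,\\
l/d+\delta&\ge\Pr(\mathbf l\le l)\ge\Pr(\theta_{\mathbf l}<f_j-\delta)\ge\Pr(f_{\mathbf j}<f_j-2\delta)-\delta\ge Q_j^--\delta .
\end{align*}
So $l\in I_j$. It follows that $\Pr(\mathbf l\notin I_{\mathbf j})\le\tau/2+\delta\le\tau$.
\end{proof}

\subsection{Step-Imbalanced Case}

We use a covering fact. Let $t\in(0,1)$, and suppose that each of some set of prototypes lies within distance $t$ of one of $n$ subspaces of dimension at most $r$. The unit ball of each subspace has a $t$-net of size at most $(3/t)^r$. Therefore
\begin{equation}\label{eq:net}
\text{all but at most $n(3/t)^r$ of these prototypes lie within $4t$ of another one.}
\end{equation}
By \eqref{eq:meanmargin}, the corresponding classes have $\bar\gamma_j\le4t$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:step}}]
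Constants depend on $s$, and \eqref{eq:standing} holds because $r\le d$. Let $J=\{j\le k/2\}$ and $K=2$. On $J$ we have $a_j^2=2\rho/(1+\rho)\in[1,2]$, and outside $J$ we have $a_j^2=2/(1+\rho)\ge1/\rho$. Thus $B_J\ge\frac12$ and $B^2-B_J^2\le C/\sqrt\rho$. Lemma~\ref{lem:blocks}, with the two halves as groups, gives $E^*\le\beta^2B_J^2/2+Cr/d^2$. By Proposition~\ref{prop:key},
\[
\Theta\le Cr/d^2 .
\]
Let $\Sigma_-=\frac2k\sum_{j\notin J}w_jw_j\T$. We must show that $\|\Sigma_-\|_F^2\asymp1/r$.

\emph{Upper bound.} On $[-s,s]$ we have $ct^2\le\phi(t)\le C$. Hence $\ell_i\ge c\big(\|v_i\|^2+\frac1k\sum_{j\ne i}(w_j\T h_i)^2\big)$. Since $(w_j\T w_i)^2\le2(w_j\T h_i)^2+2\|v_i\|^2$,
\[
\|\Sigma_-\|_F^2\le\frac Ck\sum_{i\notin J}\ell_i+\frac2k\le C\rho\,\Theta+\frac2k .
\]
This is at most $C/r$ when $\rho\le d^2$. When $\rho>d^2$ we use $\|\Sigma_-\|_F\le1$.

\emph{The subspace and the lower bound.} Let $c_1$ be a small constant. If $r\ge c_1d$, take $V=\mathbb R^d$ and use \eqref{eq:pd}. Otherwise $B_J-B_G\le Cr/d\le\frac14$, so $B_G\ge\frac14$. Since $\zeta\le Cr/d^2$, at most $Cr$ eigenvalues of $\Sigma$ lie below $1/(8d)$.

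Define $\Sigma_h$ and $\Sigma_v$ like $\Sigma$, with $h_j$ and $v_j$ in place of $w_j$. Then $\Sigma\preceq2\Sigma_h+2\Sigma_v$. Since $\tr\Sigma_v\le C\eta\le Cr/d^2$, at most $Cr$ eigenvalues of $\Sigma_v$ exceed $1/(32d)$. By the min-max principle, at most $Cr$ eigenvalues of $\Sigma_h$ lie below $1/(32d)$. Let $V$ be the span of their eigenvectors. Then
\[
\frac{Cr}{d^2}\ge\chi\ge\frac ck\sum_{j\notin J}w_j\T\Sigma_hw_j\ge\frac c{kd}\sum_{j\notin J}\dist(w_j,V)^2 ,
\]
which is the claim on $V$. If $P$ projects onto $V$ and $c_1$ is small, it follows that $\frac12\le\tr(P\Sigma_-)\le\sqrt{\dim V}\,\|\Sigma_-\|_F$. This is the lower bound.

Finally, if $\rho\ge d^2$ then $r=1$. For each fixed $t$, all but $o(k)$ minority prototypes lie within $t$ of $V$, and \eqref{eq:net} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:noreg}}]
Constants depend on $\rho$. For small $c$, the variance $v=\frac1k\sum_j(k\pi_j-1)^2$ is bounded below. The numbers $f_j=1-2(k\pi_j-1)/v$ are then bounded, with $\frac1k\sum_jf_j=1$ and $\sum_j\pi_jf_j=-1$. Fix a unit vector $e$ and a small constant $t>0$. Consider the prototypes
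\[
\sqrt{t/s}\,f_j\,e+\sqrt{1-tf_j^2/s}\;u_j ,
\]
with independent uniform unit vectors $u_j\perp e$, and let the features equal them. Then
\[
\mathbb E\sum_i\pi_iS_i\le\frac{e^{\beta^2}}k\sum_{i,j}\pi_ie^{tf_if_j}\le e^{\beta^2}(1-t+Ct^2).
\]
By \eqref{eq:compare}, $E^*\le-t/2$ once $t$ and then $\beta$ are small.

At a minimizer put $\hat w=\sum_j\pi_jw_j$ and $\hat h=\sum_j\pi_jh_j$. By \eqref{eq:jensen} and $s\|v_i\|^2\le4\eta_i$,
\[
-\frac t2\ge E\ge s\bar w\T\hat h+\frac s4\|\hat h-\hat w\|^2-\frac{6s}k\ge s\bar w\T(\hat w-\bar w)-\frac{6s}k .
\]
Since $s/k\le1/d$ is small, $\bar w\T(\bar w-\hat w)\ge t/(4s)$. Now apply \eqref{eq:centroid} with $p$ uniform and with $p=\pi$. Using \eqref{eq:above}, we get
\[
\|\bar w\|^2+\|\hat w\|^2\le C\sum_i\pi_i(1-\bar\gamma_i)_++\frac Ck\le C(1-\ms)+\frac Ck .
\]
This proves the first claim. In the step case let $\bar w_+$ and $\bar w_-$ be the centroids of the majority and minority prototypes. The second claim follows from
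\[
\bar w\T(\bar w-\hat w)=\frac{\rho-1}{4(\rho+1)}\big(\|\bar w_-\|^2-\|\bar w_+\|^2\big).\qedhere
\]
\end{proof}

\subsection{Long-Tailed Case}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:band}}]
Constants depend on $\rho$. We have $a_j\asymp1$, $q_j\asymp1/k$ and $B\asymp1$, and we choose $K$ so that $J$ can be the set of all classes. Recall that $\beta^2=\eps^3$ and $\eps^5=s^{10/3}d^{-5/3}$. A suitable choice of $c$ and $C$ in the hypotheses therefore makes the error term of Proposition~\ref{prop:key} smaller than any prescribed multiple of $\eps^5$. By \eqref{eq:upper},
\begin{equation}\label{eq:slack}
E^*\le\frac{\beta^2B^2}2+C\eps^5,\qquad\Theta\le C\eps^5,\qquad k-|G|\le C\eps^2k .
\end{equation}
The long-tailed profile gives $|i-j|/k\le C(|a_i-a_j|+\eps)$. Hence \eqref{eq:psi} and \eqref{eq:apriori} imply
\begin{equation}\label{eq:spread}
\Big\langle\Big(\frac{i-j}k\Big)^2X^2\Big\rangle\le C\big(\sigma+\xi+\eps^2\|X\|_2^2\big)\le C\eps^5 .
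\end{equation}
Since $t^2\le\omega(t)^{1/2}+\omega(t)$, every set $\Omega$ of pairs satisfies
\begin{equation}\label{eq:omega}
\av{X^2\mathbf 1_\Omega}\le C\sqrt{\av{\mathbf 1_\Omega}\,\xi}+C\xi .
\end{equation}

\emph{The risk.} Let $\Omega=\{|a_i-a_j|\le\eps\}$, so that $\av{\mathbf 1_\Omega}\le C\eps$. By \eqref{eq:psi}, the pairs outside $\Omega$ contribute at most $3\sigma/\eps^2+C\xi$ to $\av{X^2}$. Thus, by \eqref{eq:pd} and \eqref{eq:omega},
\[
c\eps^3\le\av{X^2}\le C\sqrt{\eps\Theta}+C\Theta/\eps^2 .
\]
This forces $\Theta\ge c\eps^5$. Proposition~\ref{prop:key} then gives the lower bound that matches \eqref{eq:slack}.

\emph{Upper bound on the bandwidth.} The quantity to be estimated is comparable to $d\,(\mathbb E(\mathbf l/d-Q_{\mathbf j})^2)^{1/2}$, and $(sd)^{2/3}=\eps d$. Apply Lemma~\ref{lem:basis} with $f_j=Q_j$. By \eqref{eq:slack} and \eqref{eq:spread}, both $\kappa$ and $\mathbb E(\theta_{\mathbf l}-Q_{\mathbf j})^2$ are at most $C\eps^2$.

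Write $R_l=\Pr(\mathbf l\le l)$, with $Q_0=R_0=0$. Given $(\mathbf j,\mathbf l)$, draw $Y$ uniformly from $[Q_{\mathbf j-1},Q_{\mathbf j}]$ and $Y'$ uniformly from $[R_{\mathbf l-1},R_{\mathbf l}]$. Both variables are uniform on $[0,1]$, and $|Y-Q_{\mathbf j}|+|Y'-\mathbf l/d|\le C\eps$. Since $\theta_{\mathbf l}$ is a nondecreasing function of $Y'$, the rearrangement inequality gives
\[
\mathbb E(\theta_{\mathbf l}-Y')^2\le\mathbb E(\theta_{\mathbf l}-Y)^2\le C\eps^2 .
\]
The triangle inequality yields $\mathbb E(\mathbf l/d-Q_{\mathbf j})^2\le C\eps^2$.

\emph{Lower bound on the bandwidth.} Suppose that some basis has $\mathbb E(\mathbf l/d-Q_{\mathbf j})^2\le\delta^2$, where $\delta=c_1\eps$ for a small constant $c_1$. We may assume $\delta d\ge1$, because $\eps d\ge d^{2/3}$ and $d\ge1/c$. Put class $j$ in group $g$ if $Q_j\in((g-1)\delta,g\delta]$. Let $\Pi_g$ project onto the span of those $e_l$ for which $l/d$ is within $2\delta$ of this interval. There are at most $2/\delta$ groups and each $\Pi_g$ has rank at most $6\delta d$.

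Let $\Sigma_g$ be the sum of $q_jw_jw_j\T$ over the good classes of group $g$. By Chebyshev's inequality and \eqref{eq:slack},
\[
\frac12\le\sum_g\tr(\Pi_g\Sigma_g)\le\Big(12d\sum_g\|\Sigma_g\|_F^2\Big)^{1/2}.
\]
So the set $\Omega$ of pairs in a common group has $\av{X^2\mathbf 1_\Omega}\ge c_2\eps^3$, with $c_2$ independent of $c_1$. But $\av{\mathbf 1_\Omega}\le C\delta$, so \eqref{eq:omega} bounds the same quantity by $C\sqrt{c_1}\,\eps^3+C\eps^5$. This is a contradiction when $c_1$ and $\eps$ are small.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:margin}}]
We keep the notation of the previous proof. Constants may now also depend on $\delta$.

(a) Let $H\subset G$ have at least $\delta k/4$ elements, and let $\av\cdot_H$ be the part of $\av\cdot$ that comes from $H\times H$. By \eqref{eq:pd}, $\av{X^2}_H\ge\delta^2\eps^3/16$. Let $A\ge1$ and $t>0$. By \eqref{eq:spread}, the pairs with $|i-j|>A\eps k$ contribute at most $C\eps^3/A^2$. The remaining pairs with $|X_{ij}|\le t\eps$ contribute at most $3At^2\eps^3$. Choosing $A$ large and then $t$ small, we find that the pairs with $|X_{ij}|>t\eps$ contribute at least $\delta^2\eps^3/32$. Hence $\av{|X|^3}_H\ge c\eps^4$.

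Since $\av{X^3}_H\ge0$, it follows that $\av{X_+^3}_H\ge c\eps^4$. By \eqref{eq:y3} and \eqref{eq:slack} we have $\|y\|_3^3\le C\eps^8$, so also $\av{x_+^3}_H\ge c\eps^4$ when $\eps$ is small. Suppose that all off-diagonal entries of $X$ on $H\times H$, or all those of $x$, are at most $u>0$. Then \eqref{eq:apriori} gives
\[
c\eps^4\le Cu\eps^3+s^3/k\le Cu\eps^3+\eps^5 .
\]
This is impossible for $u=c_3\eps$ if $c_3$ and $\eps$ are small. Fix this $u$, and note that $u/s=c_3(sd)^{-1/3}$.

A class $i$ with $\max_{j\ne i}w_i\T w_j\le u/s$ has $X_{ij}\le u$ for all $j\ne i$. By \eqref{eq:meanmargin}, a class with $\bar\gamma_i\ge1-u/s$ has $x_{ij}\le u$ for all $j\ne i$. So fewer than $\delta k/4$ good classes are of each kind. At most $C\eps^2k\le\delta k/2$ classes are not good. This proves the claim on individual classes. By \eqref{eq:above}, it implies $1-\ms\ge c(sd)^{-1/3}-C/k\ge c'(sd)^{-1/3}$.

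(b) Use the basis of Theorem~\ref{thm:band}. For a large constant $A$, Markov's inequality shows that all but $\delta k/2$ prototypes $w_j$ lie within $\delta/4$ of $\operatorname{span}\{e_l:|l-dQ_j|\le A\eps d\}$. There are at most $d^2$ such subspaces. Apply \eqref{eq:net} with $t=\delta/4$. The number of further exceptions is at most $d^2(12/\delta)^{2A\eps d+1}$. This is below $\delta k/2$ when $\eps d\le c'\log k$ and $c'$ is small.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:fix}}]
The configuration of Lemma~\ref{lem:bench}(a) has $\ms\ge1-\mu_0$. By \eqref{eq:cosh} and \eqref{eq:compare}, it has $\mathcal L\le F(\min\{s\mu_0,s^2\mu_0^2/2\})$. Note that $\mu_0^2\ge1/d$.

(a) By \eqref{eq:jensen}, every configuration has $E\ge-4s/k-s^2/\lambda\ge-5s/d$. The objective equals $\mathcal L-\nu\ms$. So, by \eqref{eq:reduce}, its minimizers satisfy
\[
\nu(1-\mu_0-\ms)\le F(s^2\mu_0^2/2)-F(-5s/d)\le6s^2\mu_0^2\le6\nu\mu_0 .
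\]

(b) For each sample, $M=\max_{j\ne y}w_j\T z$ is at least the average of these inner products, so $M\ge-2\|\bar w\|-2/k$. Hence
\[
U(z,y)\ge\frac s2(1-w_y\T z)+sM-\log k\ge\frac s2\big(1-\gamma(z,y)\big)-s\|\bar w\|-\frac sk-\log k .
\]
At a minimizer, \eqref{eq:reduce} gives $\bar U+\lambda\|\bar w\|^2\le s\mu_0$. Therefore
\[
1-\ms\le2\mu_0+\frac{2\log k}s+\frac2k+\frac s{2\lambda}\le7\mu_0 .\qedhere
\]
\end{proof}

\section{More Analysis}\label{app:more}

\subsection{Losses Covered by the Definition}

Let $\vartheta=\angle(w_y,z)$, and consider $\log\big(1+e^{-sg(\vartheta)}\sum_{j\ne y}e^{sw_j\T z}\big)$ for a continuous target function $g$. After $sg(0)$ is added, it satisfies \eqref{eq:loss} with $b=e^{sg(0)}$ whenever
\[
g(\vartheta)\le g(0)-\tfrac12(1-\cos\vartheta)\qquad\text{on }[0,\pi].
\]
This holds for $g=\cos\vartheta-m$, which gives NormFace and CosFace. It holds for the monotone target function of SphereFace, which is at most $\cos\vartheta$ and equals $1$ at $0$. It holds for ArcFace with $0\le m\le\pi/3$, since $\cos(\vartheta+m)\le\cos m\cos\vartheta$.

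With $t=w_y\T z$, the GM-Softmax loss equals
\[
\log\Big(e^{s((\alpha_2-\alpha_1)t+\beta_2-\beta_1)}+e^{-s(\alpha_1t+\beta_1)}\sum_{j\ne y}e^{sw_j\T z}\Big),\qquad\alpha_1\ge\tfrac12,\quad\alpha_2\le\alpha_1 .
\]
After $s(\alpha_1+\beta_1)$ is added, it satisfies \eqref{eq:loss} with $b=e^{s(\alpha_2+\beta_2)}$. LM-Softmax multiplied by $s$ is $\log\sum_{j\ne y}e^{s(w_j-w_y)\T z}$. After $s$ is added, it satisfies \eqref{eq:loss} with $b=0$.

\subsection{Class-Dependent Margins and Weights}

Suppose that class $j$ satisfies \eqref{eq:loss} with its own constant $b_j$, as for the LDAM loss \citep{cao2019}. Let the mean loss of class $j$ enter the objective with weight $r_j>0$, where $\sum_jr_j=1$. Put $t_j=k/(b_j+k)$. By convexity and concavity respectively,
\[
\log(b_j+ke^u)\ge\log(b_j+k)+t_ju,\qquad\log(b_j+kS)\le\log(b_j+k)+t_j(S-1).
\]
Define $E$ with $\pi_j\propto r_jt_j$. Since $\sum_jr_jt_j\le1$, the value of $E$ at a minimizer is at most the value of $\sum_i\pi_iS_i-1$ at any configuration allowed in \eqref{eq:compare}. The proofs of Theorems~\ref{thm:sqrt}, \ref{thm:step}, \ref{thm:band} and~\ref{thm:margin} use minimality only in this way. Their conclusions about prototypes and the margins $\bar\gamma_j$ therefore remain true when the sizes $n_j$ are replaced throughout by $r_j/(b_j+k)$. In this regime a class-dependent margin acts on the allocation of dimensions as a reweighting of the classes, and its effect vanishes when all $b_j\ll k$.

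\end{document}
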